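\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\CFR}{\mathscr{C}_{\text{F-R}}}
\newcommand{\RFR}{R_{\text{F-R}}}
\allowdisplaybreaks

\title{A Short Proof of the Meel--Ulukus PIR-to-SPIR Conversion on Graph-Based Replicated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric private information retrieval (SPIR) when $N\geq 3$ non-colluding servers are the vertices of a connected simple graph, the messages are its edges, and all servers hold the same common randomness. A theorem of Meel and Ulukus applies to PIR schemes whose answers are sums of message symbols and which have the symmetric retrieval property. It converts them into SPIR schemes at an extra download of $\frac{N}{2(N-1)}$ per desired symbol. We give a short, self-contained proof with the same rate and the same amount of randomness: encrypt both halves of each message with one key, run the PIR scheme on the ciphertexts, and fetch the key by the standard SPIR scheme for replicated data. By a separate argument, we show that the capacity in this model is $\frac{2}{N+1}$ for path graphs and $\frac{2(N-1)}{N^2}$ for cyclic graphs.
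\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user read one message from a set of servers while hiding its index from each of them. The best ratio of desired to downloaded symbols is called the capacity \cite{SJ17}. Symmetric PIR (SPIR) \cite{GIKM} also forbids the user from learning about the other messages, and for this the servers need common randomness. Sun and Jafar \cite{SJspir} found the SPIR capacity when every server stores every message.

In graph-based storage, each message is held by only two servers. PIR in this model is studied in \cite{RTY,BU19,SGT23,Kong}, and SPIR with randomness stored along the edges in \cite{MUgraph}. Meel and Ulukus \cite{MU} treat randomness that is available to all servers. Their main theorem, restated as \cite[Theorem~5]{MUjournal}, converts a class of PIR schemes into SPIR schemes. In the proof in \cite{MU}, the user secretly permutes the common randomness and assigns it to the queried symbols. One rule covers undesired symbols and two more cover desired symbols, and the assignment is matched with raw randomness downloaded from particular servers.

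We prove the theorem without such an assignment. Each message gets one key, fixed before any query is made. Although the messages are stored on a graph, the keys are fully replicated, so fetching a key is an ordinary SPIR problem with a one-line solution. The scheme thus splits into two independent retrievals, and its cost is the sum of their costs. The proof in \cite{MU} also uses that the two servers storing an undesired message read the same symbols of it. The hypotheses do not force this, and our proof does not need it.

The ingredients are classical. Masking a database and privately fetching the mask goes back to Gertner, Goldwasser and Malkin \cite{GGM}, and Naor and Pinkas \cite{NP} used encryption with key retrieval to turn PIR into computational SPIR. Our key retrieval is the scheme of \cite{SJspir}, which we verify in full. Letting two desired symbols share a pad is already part of \cite{MU}. Our contribution is to show that these ingredients, with keys of half the message length, give exactly the stated theorem.

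The other two theorems of \cite{MU} give the capacity of the path on three vertices and upper bounds for paths and cycles. Apart from that one path, the upper and lower bounds in \cite{MU,MUjournal} do not meet. We recover both theorems and close these gaps. This part is not used in the proof of the conversion theorem.

\section{System Model}
We use the model of \cite{MU}. Let $G$ be a connected simple graph with vertex set $[N]$ and $K\geq2$ edges. The messages $\cw=(W_1,\ldots,W_K)$ are independent and uniform on $\F^L$. If edge $k$ joins $i$ and $j$, then servers $i$ and $j$ store $W_k$. We write $\cw_n$ for the messages at server $n$, and $W_{\overline{k}}$ for all messages except $W_k$. Every server holds a uniform vector $\cR$ over $\F$, and the user holds private randomness $\cq$. The variables $\cw,\cR,\cq$ are independent. Entropies are in $q$-ary units.

To obtain $W_\theta$, the user computes queries $Q_n^{[\theta]}$ from $\theta$ and $\cq$. Server $n$ returns $A_n^{[\theta]}$, a function of $(Q_n^{[\theta]},\cw_n,\cR)$. An SPIR scheme satisfies, for all $\theta$ and $n$,
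\begin{align}
(Q_n^{[\theta]},A_n^{[\theta]},\cw_n,\cR)&\sim(Q_n^{[1]},A_n^{[1]},\cw_n,\cR),\label{eq:up}\\
H(W_\theta|A_{1:N}^{[\theta]},\cq)&=0,\label{eq:rel}\\
I(W_{\overline{\theta}};A_{1:N}^{[\theta]}|\cq)&=0.\label{eq:dp}
\end{align}
These are user privacy, reliability and database privacy. By independence, \eqref{eq:up} just says that the distribution of $Q_n^{[\theta]}$ does not depend on $\theta$. A PIR scheme has no $\cR$ and need only satisfy \eqref{eq:up} and \eqref{eq:rel}.

The rate and the randomness ratio of an SPIR scheme are
\begin{align}
\RFR(G)=\frac{L}{\sum_{n}H(A_n^{[\theta]})},\qquad \rho_{total}(G)=\frac{H(\cR)}{L},
\end{align}
and the capacity $\CFR(G)$ is the supremum of the rates. Answers of fixed lengths that add up to $D$ give a rate of at least $L/D$, and we then call $L/D$ achievable.

\section{Main Results}
As in \cite{MU}, we consider PIR schemes in which a query lists a fixed number of sums, each made of symbols from distinct messages, and the answer gives their values. We call these \emph{sum schemes}. Let $S_{n,k}$ be the set of positions of $W_k$ that occur in the query to server $n$. For a fixed query, $|S_{n,k}|$ is the entropy of that server's answer given $W_{\overline{k}}$.

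\begin{definition}[Symmetric retrieval \cite{multi,MU}]\label{def:srp}
A sum scheme with message length $L'$ has the symmetric retrieval property (SRP) if $|S_{i,\theta}|=|S_{j,\theta}|=L'/2$ whenever the desired message $W_\theta$ is stored at servers $i$ and $j$.
\end{definition}

The first result is \cite[Theorem~1]{MU}.

\begin{theorem}\label{thm:main}
Suppose that $G$ has a sum scheme with SRP, message length $L'$ and total download $D'$. Put $\ell=\mathrm{lcm}(L'/2,N-1)$, $x=\frac{\ell}{L'/2}$ and $y=\frac{\ell}{N-1}$. Then an SPIR scheme on $G$ achieves
\begin{align}
\RFR(G)&=\frac{L'x}{D'x+Ny}=\left(\frac{D'}{L'}+\frac{N}{2(N-1)}\right)^{-1},\label{eq:rate}\\
\rho_{total}(G)&=\frac{K-1}{2}+\frac{Ny}{L'x}=\frac K2+\frac{1}{2(N-1)}.\label{eq:rho}
\end{align}
\end{theorem}

The whole proof is in Section~\ref{sec:proof}. The second result concerns the path $\mathbb{P}_N$ and the cycle $\mathbb{C}_N$.

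\begin{theorem}\label{thm:cap}
For every $N\geq3$ and every field $\F$,
\begin{align}
\CFR(\mathbb{P}_N)=\frac{2}{N+1},\qquad \CFR(\mathbb{C}_N)=\frac{2(N-1)}{N^2}.
\end{align}
On these graphs every SPIR scheme has $\rho_{total}(G)\geq\CFR(G)^{-1}-1$, and some capacity-achieving scheme attains equality.
\end{theorem}

The case $\mathbb{P}_3$ is \cite[Theorem~2]{MU}, and both upper bounds of \cite[Theorem~3]{MU} follow. For $\mathbb{C}_N$, the converse bounds are those of \cite[Theorem~3]{MU} and \cite[Theorem~7]{MUjournal}, and only the matching scheme is new. We prove achievability in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.

\section{SPIR from PIR Schemes}

\subsection{Motivating Example}
Take $\mathbb{P}_3$ with $L=4$. Split $W_1$ into halves $a_1,a_2\in\F^2$ and $W_2$ into halves $b_1,b_2\in\F^2$, where the user privately and randomly orders each pair. Let $Z_1,Z_2\in\F^2$ be shared keys. Table~\ref{tab:ex} shows the PIR scheme of \cite{Kong} applied to the encrypted halves.

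\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&server 1&server 2&server 3\\ \hline
$\theta=1$&$a_1+Z_1$&$(a_2+Z_1)+(b_2+Z_2)$&$b_2+Z_2$\\ \hline
$\theta=2$&$a_1+Z_1$&$(a_1+Z_1)+(b_1+Z_2)$&$b_2+Z_2$\\ \hline
\end{tabular}
\caption{Ciphertext retrieval on $\mathbb{P}_3$.}
\label{tab:ex}
\end{table}

Only one half of the undesired message is read, so its key acts as a one-time pad. The user now needs $Z_\theta$, which all three servers hold. The scheme of \cite{SJspir} delivers it with three downloaded symbols and one more random symbol. The rate is $\frac{4}{6+3}$ and the randomness ratio is $\frac{4+1}{4}$, as in \cite[Example~1]{MU}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Replace the PIR scheme by $x$ independent repetitions, so that $L=L'x=2\ell$ and the download is $D'x$. The distribution of a server's query does not depend on $\theta$, so SRP gives $|S_{n,k}|=\ell$ for every $W_k$ at server $n$, desired or not. The two sets of the desired message cover $[L]$ by reliability, and hence are disjoint.

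\paragraph{Encryption}
Let $\cR$ consist of keys $Z_1,\ldots,Z_K\in\F^\ell$ and a pad $U\in\F^y$. View $W_k$ as a $2\times\ell$ array, and add $Z_k$ to both rows to get the ciphertext $X_k$.

\paragraph{Ciphertext retrieval}
The user draws the PIR queries. Independently for each edge $k$, with ends $i$ and $j$, the user picks a map $f_k$ from $S_{i,k}\cup S_{j,k}$ to the cells of the array, uniformly subject to one rule: \emph{each of the two sets is mapped bijectively onto a row, and the two rows differ if and only if $k=\theta$.} Such maps exist, because both sets have size $\ell$ and are disjoint when $k=\theta$. Server $n$ receives its PIR query and the restriction of each $f_k$ to $S_{n,k}$. It answers the query using $X_k(f_k(s))$ in place of $W_k(s)$.

\paragraph{Key retrieval}
Cut each key $Z_k$ into $N-1$ blocks $Z_{k,m}\in\F^y$. The user draws an independent uniform matrix $c_N\in\F^{K\times(N-1)}$. For $n<N$, let $c_n$ be $c_N$ with $1$ added to entry $(\theta,n)$. Each server $n\in[N]$ receives $c_n$ and returns
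\begin{align}
B_n=U+\sum_{k,m}c_n(k,m)Z_{k,m}.
\end{align}
Thus $B_n=B_N+Z_{\theta,n}$ for $n<N$.

\smallskip
\textit{Reliability:} The answers in step b) are the PIR answers for the database with entries $X_k(f_k(s))$ and zeros in the unread positions. The PIR decoder therefore returns both rows of $X_\theta$. The differences $B_n-B_N$ give $Z_\theta$, and hence $W_\theta$.

\textit{User privacy:} The distribution of the PIR query to server $n$ does not depend on $\theta$. The rule for $f_k$ is invariant under permutations of the rows and of the columns. So, given the PIR queries, the restrictions sent to server $n$ are independent uniform bijections from its sets $S_{n,k}$ onto uniformly chosen rows, whatever $\theta$ is. The matrix $c_n$ is uniform and independent of all this.

\textit{Database privacy:} Fix $\cq$. All answers are functions of
\begin{align}
W_\theta,\ \ Z_\theta,\ \ \text{one row of each }X_k\ (k\neq\theta),\ \ B_N.\label{eq:view}
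\end{align}
For every value of $W_{\overline{\theta}}$, the list \eqref{eq:view} is uniformly distributed, since each row is padded by its own key $Z_k$ and $B_N$ is padded by $U$. This proves \eqref{eq:dp}.

The scheme downloads $D'x+Ny$ symbols and uses $K\ell+y=(K-1)\ell+Ny$ random symbols. Since $L=L'x=2\ell$, we obtain \eqref{eq:rate} and \eqref{eq:rho}.\hfill$\blacksquare$

\begin{remark}
The proof in \cite{MU} uses $S_{i,k}=S_{j,k}$ for all $k\neq\theta$. Under that condition the maps $f_k$ can be dropped: server $n$ just adds the $t$th symbol of $Z_k$ to the symbol of $W_k$ at the $t$th smallest position in $S_{n,k}$. The condition does not follow from SRP, as is shown by the scheme that always downloads the first half of every message from one of its servers and the second half from the other. The maps $f_k$ serve only to cover such schemes.
\end{remark}

\begin{remark}
Definition~\ref{def:srp} applies to every realization of the queries, in agreement with the statement in \cite{MU} that $L'$ is even. The rightmost expressions in \eqref{eq:rate} and \eqref{eq:rho} remain achievable if $L'/2$ and $D'$ are only expected values. Indeed, user privacy and the averaged SRP are rational linear equations in the probabilities of the finitely many decodable query tuples. These probabilities can therefore be taken rational, with a common denominator $m$, without increasing $D'$. Run $m$ copies in uniformly random order, using each tuple in exactly its proportion. Every server sees a random ordering of a multiset that does not depend on $\theta$, and Theorem~\ref{thm:main} applies to the resulting scheme.
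\end{remark}

\subsection{Achievability for $\mathbb{P}_N$ and $\mathbb{C}_N$}\label{sec:ach}
To reach capacity, we mask the answers with noise that the decoder cancels. This is standard when the noise lies in a fixed code \cite{WS,TGKFH}. Here the code depends on $\theta$, and we hide it by choosing a random basis.

\begin{lemma}\label{lem:mask}
Consider a PIR scheme in which server $n$ returns $d_n$ symbols, and let $A\in\F^D$ be the vector of all answers. Suppose that $W_\theta=MA$ for a matrix $M$ determined by $(\theta,\cq)$, and that $M$ still has rank $L$ after the columns of any one server are deleted. Then there is an SPIR scheme with the same $L$ and $D$, and with $H(\cR)=D-L$.
\end{lemma}
\begin{Proof}
The user picks a uniformly random ordered basis of $\ker M$ and takes it as the columns of a $D\times(D-L)$ matrix $T$. Server $n$ receives its PIR query and its $d_n$ rows $T_n$ of $T$, and adds $T_n\cR$ to its answer. Given $\cw$ and $\cq$, the vector $A+T\cR$ is uniform on $\{z:Mz=W_\theta\}$. This gives reliability and database privacy.

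By the rank assumption, any values in the coordinates of server $n$ extend to a vector of $\ker M$. Hence $T_n$ has rank $d_n$. Right multiplication by invertible matrices preserves the distribution of $T$, and acts transitively on the $d_n\times(D-L)$ matrices of rank $d_n$. So $T_n$ is uniform on these matrices, whatever $\theta$ and the PIR queries are. This gives user privacy.
\end{Proof}

To meet the rank assumption, we let servers append the constant $0$ to their PIR answers. The corresponding columns of $M$ can be chosen freely. In both graphs, edge $k$ joins servers $k$ and $k+1$, with indices modulo $N$ on the cycle.

\textit{Path graphs:} We start from \cite[Construction~1]{Kong}, with $L=2$. Let $w_k(1),w_k(2)$ be the symbols of $W_k$ in a private uniform order, chosen independently for each $k$, and put $w_0=w_N=0$. Server $n$ returns $w_{n-1}(b)+w_n(b)$, where $b=1$ if $n\leq\theta$ and $b=2$ otherwise. Each server sees independent uniform positions. Alternating sums of the first $\theta$ answers and of the remaining answers give $w_\theta(1)$ and $w_\theta(2)$. If $e_1,e_2$ are the unit vectors of these two symbols, the column of server $n$ is therefore $\pm e_1$ for $n\leq\theta$ and $\pm e_2$ for $n>\theta$.

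Append a zero at server $2$, with column $e_1+e_2$. The columns of server $2$ now have rank $2$, and so do those of servers $1$ and $N$ together. Lemma~\ref{lem:mask} applies with $L=2$ and $D=N+1$.

\textit{Cyclic graphs:} Cutting $\mathbb{C}_N$ at a vertex $v$ gives a path on $N+1$ vertices, both of whose ends are played by server $v$. The PIR scheme for this path, without the appended zero, is still private, because the two ends read different messages.

Split every message into two-symbol blocks indexed by $(v,m)\in[N]\times[N-1]$, and use the cut at $v$ on block $(v,m)$, independently for all blocks. In this block, server $v$ has both unit vectors among its columns, up to sign. Deleting server $n$ can thus lower the rank only in the blocks $(n,m)$. Let $i$ and $j$ store $W_\theta$. If $n\notin\{i,j\}$, then servers $i$ and $j$ supply both unit vectors of these blocks and nothing is lost. If $n\in\{i,j\}$, then one unit vector of each such block remains.

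Let $g_m$ be the sum of the four unit vectors of blocks $(i,m)$ and $(j,m)$. Append one zero at every server. Give the column $g_1$ to both $i$ and $j$, and give $g_2,\ldots,g_{N-1}$ to the other $N-2$ servers, one each. After deleting $n\in\{i,j\}$, every $g_m$ is still present and restores the rank of block $(n,m)$. Lemma~\ref{lem:mask} applies with
\begin{align}
L=2N(N-1),\quad D=N(N-1)(N+1)+N=N^3.
\end{align}
For both graphs, $L/D$ and $(D-L)/L$ are the values in Theorem~\ref{thm:cap}.

\section{Upper Bound on SPIR Capacity}\label{sec:conv}
We follow \cite{MU} in applying the chain rule along the graph in both directions. For paths, the improvement comes from using a different desired message in each direction.

Fix an SPIR scheme. If $Y$ is a function of $(\cw,\cR)$, then $H(A_n^{[\theta]}|Y,\cq)$ is the expectation of a fixed function of $Q_n^{[\theta]}$. By user privacy it does not depend on $\theta$, and we omit the superscript. Define
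\begin{align}
h_n&=H(A_n|\cq),& a_{n,k}&=H(A_n|W_{\overline{k}},\cR,\cq),\\
h&=\textstyle\sum_n h_n,& J_\theta&=H(A_{1:N}^{[\theta]}|W_\theta,\cq).
\end{align}
The rate is at most $L/h$. Part (i) of the next lemma is the version of \cite[Lemma~3]{SGT23} used in \cite{MU}.

\begin{lemma}\label{lem:conv}
The following hold.
\begin{enumerate}
\item[(i)] If edge $k$ joins $i$ and $j$, then $a_{i,k}+a_{j,k}\geq L$.
\item[(ii)] $J_\theta\leq h-L$ and $J_\theta\leq H(\cR)$.
\item[(iii)] Let $n_0,\ldots,n_r$ be distinct servers. For $1\leq t\leq r$, let $k_t\neq\theta$ be an edge incident with none of $n_0,\ldots,n_{t-1}$. Then $J_\theta\geq h_{n_0}+\sum_{t=1}^r a_{n_t,k_t}$.
\end{enumerate}
\end{lemma}
\begin{Proof}
(i) Let $W_k$ be desired. Given $(W_{\overline{k}},\cR,\cq)$, all answers except those of $i$ and $j$ are constant, so these two determine $W_k$.

(ii) Reliability gives $L+J_\theta=H(A_{1:N}^{[\theta]}|\cq)\leq h$. By \eqref{eq:rel} and \eqref{eq:dp}, $W_{\overline{\theta}}$ is independent of $(A_{1:N}^{[\theta]},W_\theta)$ given $\cq$. Hence $J_\theta=H(A_{1:N}^{[\theta]}|\cw,\cq)\leq H(\cR)$.

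(iii) Apply the chain rule to the answers of $n_0,\ldots,n_r$. The first term is $H(A_{n_0}|W_\theta,\cq)$. We may evaluate it with a desired index other than $\theta$, and it then equals $h_{n_0}$ by database privacy. In the term of $n_t$, both $W_\theta$ and the earlier answers are functions of $(W_{\overline{k_t}},\cR,\cq)$, so this term is at least $a_{n_t,k_t}$.
\end{Proof}

\subsection{Converse for $\mathbb{P}_N$}
Use Lemma~\ref{lem:conv}(iii) with $\theta=1$ and the servers $1,\ldots,N-1$, and again with $\theta=N-1$ and the servers $N,\ldots,2$. In each case $k_t$ is the edge leaving $n_t$ in the direction of travel. Since $h_1\geq a_{1,1}$ and $h_N\geq a_{N,N-1}$,
\begin{align}
J_1\geq\sum_{k=1}^{N-1}a_{k,k},\qquad J_{N-1}\geq\sum_{k=1}^{N-1}a_{k+1,k}.
\end{align}
By (i), $J_1+J_{N-1}\geq(N-1)L$. By (ii), $h\geq\frac{N+1}{2}L$ and $H(\cR)\geq\frac{N-1}{2}L$, as required.

\subsection{Converse for $\mathbb{C}_N$}
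Take $\theta=v$ and $n_0=v$, and use (iii) on $N-1$ consecutive servers in each direction around the cycle. This gives
\begin{align}
J_v\geq h_v+\sum_{k}a_{k,k},\qquad J_v\geq h_v+\sum_{k}a_{k+1,k},
\end{align}
where $k$ runs over the $N-2$ edges not incident with $v$. By (i), $J_v\geq h_v+\frac{N-2}{2}L$. Averaging over $v$ and using (ii),
\begin{align}
\min\{h-L,\,H(\cR)\}\geq\frac hN+\frac{N-2}{2}L.\label{eq:cyc}
\end{align}
The bound on $h-L$ rearranges to $h\geq\frac{N^2}{2(N-1)}L$. Substituting this into the right side of \eqref{eq:cyc} gives $H(\cR)\geq\big(\frac{N^2}{2(N-1)}-1\big)L$. Together with Section~\ref{sec:ach}, this proves Theorem~\ref{thm:cap}.

\end{document}
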